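\documentclass[11pt]{article}
\usepackage{times}
\usepackage[height=7.6in,width=5.5in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}

\begin{document}
\vspace*{5mm}
\begin{center} \Large \textbf{Solving the Multiplication Game by Counting Digits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The game}
The dealer shows you five cards,
\[ 4, \quad 16, \quad 64, \quad 256, \quad 1024, \]
shuffles them, and lays one face down. You name a positive integer, and it is multiplied by the number on the card. The casino takes your stake if the product starts with 1, 2, or 3, and otherwise it pays you \$1.40 on the dollar. You have seen the whole deck. Can you find a good number?

You try 7 on a napkin and get 28, 112, 448, 1792, 7168. Three of the five belong to the casino. You try 3, and again three belong to the casino. With 99 it is four. Then you notice something about your lists. \emph{The casino wins exactly when the number gets longer.} Multiplying by 1024 adds at least three digits to any positive integer, so at least three cards will always beat you. On average you lose at least four cents on the dollar.

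This observation gives a short proof of the main theorem of K.~E.~Morrison \cite{Morrison}, which solves the game when real numbers are allowed and the winning set is any finite or countable union of intervals. It also gives the value of the integer game, with winning digits 1, 2, 3, from a single telescoping sum.

\section*{Setting up the problem}
In the full Multiplication Game the casino is as free to choose as you are. The game is due to B.~Ravikumar \cite{Ravikumar}, whose players use integers of a fixed length. Morrison treats two versions. In the \emph{original game} all positive integers are allowed and the casino wins on the first digits 1, 2, 3. To describe the other, write each real $z>0$ in scientific notation,
\[ z=S(z)\,10^{D(z)}, \qquad 1\le S(z)<10, \quad D(z) \text{ an integer}. \]
Thus a positive integer $z$ has $D(z)+1$ digits. In the \emph{modified game} a Borel set $W\subset[1,10)$ is announced, the casino picks a real $x\in[1,10)$, you pick a real $y\in[1,10)$, and the casino wins if $S(xy)\in W$.

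A \emph{mixed strategy} is a Borel probability distribution on the allowed numbers. We write $f(p,q)$ for the probability that the casino wins when it draws from $p$ and you draw independently from $q$. Put
\[ v_1=\sup_p\inf_q f(p,q), \qquad v_2=\inf_q\sup_p f(p,q). \]
Always $v_1\le v_2$, since $\inf_{q'}f(p,q')\le f(p,q)\le\sup_{p'}f(p',q)$. When the two agree, their common value is the \emph{value} of the game, and a strategy that guarantees it is \emph{optimal}.

Like Morrison, we look for a strategy that makes the opponent's choice irrelevant. Suppose that when the casino uses $\mu$, its chance of winning is within $\epsilon$ of $v$ against every single number. Since $xy=yx$, the same holds when you are the one using $\mu$. Averaging over the opponent's choice (Fubini's theorem) puts $f(\mu,q)$ and $f(p,\mu)$ within $\epsilon$ of $v$ for all $p$ and $q$. Hence
\begin{equation}\label{value}
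 v-\epsilon\le v_1\le v_2\le v+\epsilon .
\end{equation}
If $\epsilon=0$, the value is $v$ and $\mu$ is optimal for both players.

\section*{Solving the modified game}
Here is the observation from the napkin. For $z>0$ and $1\le t\le 10$,
\begin{equation}\label{digit}
 D(z)-D(z/t)=\begin{cases} 1 & \text{if } S(z)<t,\\ 0 & \text{otherwise,}\end{cases}
\end{equation}
because $S(z)/t$ lies in $[1/10,1)$ if $S(z)<t$ and in $[1,10)$ otherwise.

All our logarithms have base 10. Let $B$ be drawn from the \emph{Benford distribution} $\beta$ on $[1,10)$, which is defined by $\Pr(B<t)=\log t$ for $1\le t\le10$. Multiplying a number $c>0$ by $B$ either leaves $D(c)$ alone or raises it by one. It raises it when $B\ge 10/S(c)$, an event of probability $\log S(c)$. So the expected exponent is
\begin{equation}\label{mean}
 \E D(Bc)=D(c)+\log S(c)=\log c .
\end{equation}
Now put $z=By$ in (\ref{digit}), for any $y>0$, and take expected values:
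\begin{equation}\label{key}
 \Pr\bigl(S(By)<t\bigr)=\log y-\log(y/t)=\log t .
\end{equation}
Your number has cancelled. A distribution is determined by its distribution function, so $S(By)$ has distribution $\beta$, and it lands in $W$ with probability $\beta(W)$ whatever $y$ may be. By (\ref{value}) with $\epsilon=0$, we have proved Morrison's theorem.

\begin{theorem}\label{main}
Let $W$ be a Borel subset of $[1,10)$, for instance a finite or countable union of intervals. The modified game with winning set $W$ has value $\beta(W)$, and $\beta$ is an optimal strategy for each player.
\end{theorem}

Since $\Pr(\log B<u)=u$ for $0\le u\le1$, playing $\beta$ is the same as picking the logarithm of your number uniformly from $[0,1)$.

The conclusion of (\ref{key}) is well known as the scale invariance of Benford's law, and the earlier proofs of Theorem~\ref{main} rest on it too. Morrison obtains it by passing to logarithms, drawing the winning region as bands in a square, and using the invariance of Lebesgue measure under addition mod~1. Capraro and Morrison \cite{CM} begin with a measure or mean that is assumed to be invariant. For the corresponding fact about products of independent random numbers, Hamming \cite{Hamming} integrates densities, while Berger and Hill \cite{BH} use uniform distribution mod~1. The most elementary of the usual arguments solves $S(xy)<t$ for $x$, gets
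\[ [1,t/y)\cup[10/y,10) \ \text{ if } y<t, \qquad [10/y,10t/y) \ \text{ if } y\ge t, \]
and measures the three pieces.

The proof above never needs to know which $x$ win. It has no change of variables, no appeal to an invariant measure, and no comparison of $y$ with $t$, and the only probability it takes from $\beta$ is that of passing one threshold. The earlier proofs are short, so the saving here is a modest one. It is larger in the integer game, where (\ref{digit}) does all the work.

\section*{Solving the original game}
Morrison reaches the integers by way of the reals. He replaces integers by terminating decimals, solves the modified game, rounds $\beta$ to finitely many digits, and bounds the rounding error uniformly over the opponent's choices. We can omit all four steps by giving the dealer more cards.

Fix $y>0$. By (\ref{digit}) with $t=4$, the number of products $4y,4^2y,\ldots,4^ny$ that start with 1, 2, or 3 is
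\[ \sum_{k=1}^n \bigl(D(4^ky)-D(4^{k-1}y)\bigr)=D(4^ny)-D(y). \]
Since $0\le\log z-D(z)<1$ for every $z>0$, this count differs from $n\log4$ by less than 1. Dividing by $n$, we get (\ref{value}) with $v=\log4$ and $\epsilon=1/n$, and $n$ is arbitrary.

\begin{theorem}\label{integers}
The original game has value $\log 4$. If either player draws uniformly from $4,4^2,\ldots,4^n$, then the casino's chance of winning is within $1/n$ of $\log4$, whatever the other player does.
\end{theorem}

This proof does not use Theorem~\ref{main} or the Benford distribution. The price is that the numbers on the cards are long; Morrison's rounded strategies reach high accuracy with far fewer digits.

\section*{Games on other groups}
Morrison also considers a compact group with Haar probability measure $\lambda$ and a Borel winning set $W$. Against a fixed $y$ or a fixed $x$, the choices that make the casino win form the set $Wy^{-1}$ or $x^{-1}W$, and both have measure $\lambda(W)$. So $\lambda$ makes the opponent's choice irrelevant. A general group has no digits to count, and we offer no simplification of that argument.

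He closes by asking whether an optimal strategy exists when the players choose rational numbers and the winning digits are 1, 2, 3. He reports a proof by Kenneth Ross that rules this out for terminating decimals. Capraro and Morrison \cite{CM} obtain optimal strategies by admitting finitely additive measures. For ordinary, countably additive strategies the powers of 4 show that the answer is no. Nothing above depends on this.

The count in the last section holds for every $y>0$, so the rational game also has value $\log 4$. Suppose that $p$ is optimal for the casino, in the integer game or the rational one. Let $\chi(z)$ be 1 when $S(z)<4$ and 0 otherwise, and set
\[ \phi(y)=\sum_x p(x)\,\chi(xy), \qquad y>0. \]
The series converges uniformly, so $\phi$ is right-continuous and its jumps can be found term by term. We have $\phi\ge\log4$ at the positive integers by optimality, at the positive terminating decimals because $\phi(10y)=\phi(y)$, and everywhere by right-continuity. But $\E\phi(B)=\log4$ by (\ref{key}). If $\phi$ exceeded $\log4$ at a point of $[1,10)$, it would do so on an interval and this mean would be too large. Hence $\phi$ is constant. The same follows, with the inequalities reversed, if $p$ is optimal for you.

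For $s\in[1,10)$, let $m(s)$ be the probability under $p$ that $S(x)=s$. The function $\chi$ jumps up by one at each $10^j$ and down by one at each $4\cdot10^j$, so the jump of $\phi$ at $1/s$ is $m(s)-m(S(4s))$. As there are no jumps,
\[ m(s)=m(S(4s))=m(S(4^2s))=\cdots . \]
These points are distinct, because $4^k$ is never a power of 10 for $k\ge1$. Thus $m(s)=0$ for every $s$, which is impossible for a distribution on a countable set.

\begin{theorem}
Let the casino's winning digits be 1, 2, 3. In the game on the positive integers, and in the game on the positive rationals, neither player has an optimal countably additive strategy.
\end{theorem}

\vspace{3mm}
\noindent \textbf{Acknowledgment.}
\; Theorem~\ref{main} and the value in Theorem~\ref{integers} are Morrison's, and the tools used here are classical. In logarithmic form, (\ref{digit}) and the telescoping sum underlie the bounded remainder theorem of Hecke \cite{Hecke} and Ostrowski. Cai, Faust, Hildebrand, Li, and Zhang \cite[Lemma~2 and Proposition~8]{Cai} explain that theorem and use it to count first digits of powers. Equation (\ref{mean}) is the familiar fact that random rounding is unbiased: $\E\lfloor U+a\rfloor=a$ for $U$ uniform on $[0,1)$. What this article adds is the use of these facts to solve the games, which I have not seen elsewhere. I have not seen Ross's proof, and it may overlap with the last argument.

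\vspace{3mm}
\noindent \textbf{Summary.}
\; Whether a number has small leading digits can be read from how its exponent changes under division, and the expected exponent of $c$ times a Benford random number is $\log_{10}c$. Subtracting two such expected values proves Morrison's theorem that the Benford distribution is optimal in the Multiplication Game on $[1,10)$, for every Borel winning set. In the integer game with winning digits 1, 2, 3, the exponents telescope, so that a random choice among the first $n$ powers of 4 comes within $1/n$ of the value $\log_{10}4$. In that game, and in its version on the positive rationals, no countably additive strategy is optimal.

\begin{thebibliography}{9}
\bibitem{BH} A. Berger and T. P. Hill, A basic theory of Benford's Law, \emph{Probab. Surv.} \textbf{8} (2011) 1--126.

\bibitem{Cai} Z. Cai, M. Faust, A. J. Hildebrand, J. Li, and Y. Zhang, The surprising accuracy of Benford's law in mathematics, \emph{Amer. Math. Monthly} \textbf{127} (2020) 217--237; arXiv:1907.08894.

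\bibitem{CM} V. Capraro and K. E. Morrison, Optimal strategies for a game on amenable semigroups, \emph{Internat. J. Game Theory} \textbf{42} (2013) 917--929; arXiv:1104.3098.

\bibitem{Hamming} R. W. Hamming, On the distribution of numbers, \emph{Bell System Tech. J.} \textbf{49} (1970) 1609--1625.

\bibitem{Hecke} E. Hecke, \"Uber analytische Funktionen und die Verteilung von Zahlen mod.\ eins, \emph{Abh. Math. Sem. Univ. Hamburg} \textbf{1} (1922) 54--76.

\bibitem{Morrison} K. E. Morrison, The multiplication game, \emph{Math. Mag.} \textbf{83} (2010) 100--110; arXiv:1208.1329.

\bibitem{Ravikumar} B. Ravikumar, A simple multiplication game and its analysis, preprint (2007).
\end{thebibliography}

\end{document}
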